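\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\app}[2]{\section*{Appendix #1: #2}%
\renewcommand{\theequation}{#1\arabic{equation}}\setcounter{equation}{0}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\par\nopagebreak}

\begin{document}

\begin{center}
{\large\bf A $(\ln N)^3$ law for the Fisher information of the Langevin model\\
with positively correlated, purely multiplicative noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how the Fisher information in one stationary snapshot of the
$N$-unit linear Langevin model grows with $N$, when the noise is purely
multiplicative and has a uniform spatial correlation $0<c_M<1$. For a common
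input, the Gaussian approximation predicts linear growth and the maximum
entropy method predicts saturation. We prove that the information lies
between two constant multiples of $(\ln N)^3$. The smallest error with which
the input can be decoded, at a fixed confidence level, is of order
$(\ln N)^{-3/2}$. For arbitrary positive, differentiable tuning curves, the
information splits exactly into this anomalous term and a term due to the
heterogeneity of the tuning. The proofs use an entropy balance and the
analytic continuation of the distribution conditioned on the common noise.
They need no formula for the joint distribution.
\end{abstract}

\noindent PACS number(s): 05.10.Gg, 05.40.-a, 89.70.Cf

\section{Introduction}

The Fisher information that $N$ variables with density
$p^{(N)}(\{x_i\};\theta)$ carry about a parameter $\theta$ is
\begin{equation}
g^{(N)}=E\left[\left(\frac{\partial\ln p^{(N)}}{\partial\theta}\right)^2\right].
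\end{equation}
It is proportional to $N$ for independent, identical units. Whether it
continues to grow when the units share noise is a central question in the
theory of population coding \cite{Abbott,Averbeck,Moreno}.

A basic microscopic model with non-Gaussian variability is the Langevin model
with multiplicative noise,
\begin{equation}
dx_i=(-\lambda x_i+H)\,dt+\alpha x_i\circ d\eta_i,\qquad
d\langle\eta_i,\eta_j\rangle=[\delta_{ij}+c_M(1-\delta_{ij})]\,dt,
\label{model}
\end{equation}
written here in the Stratonovich form. We take $\lambda,\alpha,H>0$, observe
$x_1,\dots,x_N$ at one instant in the stationary state, and put
$\theta=\ln H$. The information about $H$ itself is $g^{(N)}/H^2$.

Two incompatible answers have been put forward. Abbott and Dayan
\cite{Abbott} represented multiplicative variability by a Gaussian
distribution with mean $\mu\propto H$ and covariance
$\sigma_M^2\mu^2[\delta_{ij}+c_M(1-\delta_{ij})]$; see also \cite{Wilke,Wu}.
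This gives
\begin{equation}
g^{(N)}_{AD}=\frac{N}{\sigma_M^2[1+(N-1)c_M]}+2N .
\label{AD}
\end{equation}
Hasegawa \cite{H1} argued that the term $2N$ is an artifact of the Gaussian
form. He applied the maximum entropy method (MEM) to the Tsallis entropy, with
prescribed variance $\sigma_x^2$ and correlation coefficient $c_x$. In our
parametrization his result is
\begin{equation}
g^{(N)}_{MEM}=\frac{N\mu^2}{\sigma_x^2[1+(N-1)c_x]},
\label{MEM}
\end{equation}
which saturates for $c_x>0$. He proposed a calculation for the correlated
Langevin model itself. His subsequent paper \cite{H2} reports that its
stationary distribution could not be obtained. To our knowledge the growth of
$g^{(N)}$ has remained undetermined.

In this paper we show that $g^{(N)}$ is of order $(\ln N)^3$ for every fixed
$0<c_M<1$. Thus the term $2N$ is indeed absent from the model (\ref{model}),
but the information does not saturate. Section 2 states the results and
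derives them from an identity and two estimates. Section 3 compares them with
linear decoding and with earlier work, and Sec.~4 concludes. The identity is
proved in appendix A and the estimates in appendices B--D.

\section{The correlated Langevin model}

\subsection{The case of a common input}

Throughout, $\lambda,\alpha>0$ and $0<c_M<1$ are fixed and known. The letters
$c,C$ denote positive constants that may depend on them and may change from
line to line. We write $L=\ln N$ and
\begin{equation}
\nu=\frac{2\lambda}{\alpha^2(1-c_M)},\qquad
h=\frac{2H}{\alpha^2(1-c_M)},\qquad a^2=\frac{2c_M}{1-c_M}.
\end{equation}
After a change of the time unit, $Y_i=\ln(x_i/h)$ satisfies
\begin{equation}
dY_i=(e^{-Y_i}-\nu)\,dt+a\,dW+d\omega_i .
\label{Y}
\end{equation}
Here $W$ is a standard Brownian motion, the $\omega_i$ are Brownian motions
of variance $2t$, and all are independent. If time is counted backwards from
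the observation, the stationary solution is
\begin{equation}
x_i=\int_0^\infty f(t)\,e^{\omega_i(t)}\,dt,\qquad f(t)=h\,e^{aW(t)-\nu t}.
\label{rep}
\end{equation}
We use Dufresne's identity \cite{Dufresne}: for a standard Brownian motion
$B$ and $b,\nu>0$, the reciprocal of $\int_0^\infty e^{bB(t)-\nu t}dt$ is
gamma distributed with shape $2\nu/b^2$ and scale $b^2/2$. Hence $e^{-Y_i}$
is gamma distributed with shape $2\lambda/\alpha^2$ and mean $\nu$.

\head{Fisher information}

\begin{theorem}\label{T1}
For the stationary model (\ref{model}) with $0<c_M<1$, and for all $N\ge2$
and $H>0$,
\[
c\,(\ln N)^3\le g^{(N)}\le C\,(\ln N)^3 .
\]
\end{theorem}

\head{Decoding error}

The Cram\'er--Rao bound need not be attainable. In this model its order is
attained.

\begin{theorem}\label{T2}
Under the same assumptions, the following hold.

(a) For each $\delta>0$ and each compact interval $I$, there are estimators
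$\hat\theta_N(x_1,\dots,x_N)$ and a constant $C_{\delta,I}$ such that, for all
large $N$,
\[
\sup_{\theta\in I}P_\theta\big(|\hat\theta_N-\theta|>C_{\delta,I}L^{-3/2}\big)\le\delta .
\]

(b) There is $c_0>0$ with the following property. For every $N\ge2$, every
estimator $\hat\theta$ and every $\theta_0$, we have
$P_\theta(|\hat\theta-\theta|>c_0L^{-3/2})\ge1/3$ for $\theta=\theta_0$ or for
$\theta=\theta_0+3c_0L^{-3/2}$.
\end{theorem}

\head{Derivation}

Given $W$, the $Y_i$ are independent with a common random density $p(y)$.
Let $\psi=p'/p$ be its score. Let $\Psi_i$ be the logarithmic derivative, in
the $i$th variable, of the unconditional joint density of $Y_1,\dots,Y_N$.
Since $\theta$ is a location parameter for the $\ln x_i$,
\begin{equation}
g^{(N)}=E\Big(\sum_i\Psi_i\Big)^2,\qquad
\Psi_i=E[\psi(Y_i)\mid Y_1,\dots,Y_N].
\label{score}
\end{equation}
Thus
\[
\mathcal R_N=E\big(\psi(Y_1)-\Psi_1\big)^2
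\]
is the least mean square error with which the conditional score of one unit
can be inferred from the whole population.

\begin{proposition}[appendix A]\label{P1}
For every $N$,
\begin{equation}
\frac{a^2}{2}\,g^{(N)}+N E\Psi_1^2=N\nu,\qquad E\psi(Y_1)^2=\nu .
\label{balance}
\end{equation}
Consequently,
\begin{equation}
g^{(N)}=\frac{1-c_M}{c_M}\,N\,\mathcal R_N .
\label{identity}
\end{equation}
\end{proposition}

\begin{proposition}[appendix B]\label{P2}
For all large $N$, $\mathcal R_N\le CL^3/N$.
\end{proposition}

These propositions give the upper bound in Theorem \ref{T1} for large $N$.
Theorem \ref{T2}(a) is proved independently in appendices C and D. The other
assertions follow from the total variation bound
\begin{equation}
\|P_\theta-P_{\theta'}\|_{TV}\le\tfrac12|\theta-\theta'|\,E\Big|\sum_i\Psi_i\Big|
\le\tfrac12|\theta-\theta'|\sqrt{g^{(N)}} .
\label{TV}
\end{equation}
Indeed, Theorem \ref{T2}(a) with $\delta=1/4$ makes the left side at least
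$1/2$ when $|\theta-\theta'|=3C_{\delta,I}L^{-3/2}$. Hence $g^{(N)}\ge cL^3$
for large $N$. The remaining values of $N$ are covered by
$2\lambda/\alpha^2=g^{(1)}\le g^{(N)}<\infty$.

Conversely, if $c_0$ is small, the upper bound on $g^{(N)}$ makes the left
side of Eq.~(\ref{TV}) at most $1/3$ when $|\theta-\theta'|=3c_0L^{-3/2}$. The
two error probabilities in Theorem \ref{T2}(b) then sum to at least $2/3$.

\subsection{The case of arbitrary tuning curves}

Now let unit $i$ receive its own input $H_i(\vartheta)>0$, a differentiable
function of a stimulus $\vartheta$. Put $d_i=H_i'/H_i$ and
$\bar d=N^{-1}\sum_id_i$.

\begin{corollary}
For $0<c_M<1$ and $N\ge2$, the Fisher information about $\vartheta$ equals
\begin{equation}
\bar d^{\,2}\,g^{(N)}+j_N\sum_i(d_i-\bar d)^2,
\label{hetero}
\end{equation}
where
\[
j_N=\frac{N\nu-(a^2/2+1/N)\,g^{(N)}}{N-1}
=\frac{2\lambda}{\alpha^2(1-c_M)}+O\!\left(\frac{(\ln N)^3}{N}\right).
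\]
\end{corollary}

\begin{proof}
By Eq.~(\ref{rep}), $\ln x_i=\ln H_i+Y_i+\text{const}$, so the information is
$E(\sum_id_i\Psi_i)^2$. The matrix $E\Psi_i\Psi_j$ is permutation invariant.
It has the eigenvalue $g^{(N)}/N$ on constant vectors and a single eigenvalue
$j_N$ on their orthogonal complement. Its trace is given by
Eq.~(\ref{balance}), and Theorem \ref{T1} gives the error term.
\end{proof}

\section{Discussion}

\subsection{Moments and conditional distributions}

For $\lambda>\alpha^2$, It\^o's formula gives the stationary moments
\[
\mu=\frac{H}{\lambda-\alpha^2/2},\qquad
\sigma_x^2=\frac{\alpha^2\mu^2}{2(\lambda-\alpha^2)},\qquad
c_x=\frac{2c_M(\lambda-\alpha^2)}{2\lambda-\alpha^2(1+c_M)}>0 .
\]
The best linear unbiased estimator of $\mu$ is the population average, and its
inverse relative variance is exactly Eq.~(\ref{MEM}). The MEM formula
therefore describes linear decoding correctly. The unbounded part of the
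information is available only to nonlinear decoders.

The exponent three has a simple heuristic explanation. A change of $\theta$
can be imitated by a sudden movement of $W$ just before the observation. If a
snapshot resolves the last $r$ units of time, the error in $\theta$ is
therefore about $r^{1/2}$. A unit with a small value $x$ remembers a time of
order $x$, and the smallest of the $N$ values is of order $1/L$. In addition,
the conditional distribution is known to precision $e^{-cL}$. Analytic
continuation in the plane cut along the negative axis then gains a factor
$L^{-2}$, so that $r\sim L^{-3}$.

\subsection{Comparison with related studies}

Equations (\ref{AD}) and (\ref{MEM}) were derived for particular postulated
distributions. Theorem \ref{T1} shows that neither carries over to the
dynamics (\ref{model}). In Gaussian models, heterogeneous tuning is known to
restore linear growth \cite{Abbott,Shamir}. Equation (\ref{hetero}) is an exact
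non-Gaussian counterpart. For a common input the correlations are information
limiting in the sense of Ref.~\cite{Moreno}, which concerns the linear Fisher
information. Here they leave the full information unbounded.

Several of our tools have precedents. Appendix A uses an entropy calculation
of de Bruijn type; related formulas for filtered diffusions are discussed in
Ref.~\cite{Gough}. The quantity $N\mathcal R_N$ is analogous to the total
regret in empirical Bayes theory \cite{PW}. For Gaussian mixtures, sharp
score estimates have been obtained from polynomial approximation and
Bernstein inequalities by Chen and Wu \cite{CW}, and from local polynomial fits
by Liu \cite{Liu}. Appendix B has the same general strategy, but it assumes only
analyticity and a bound on the score.

The path transformation in appendix C
is that of Matsumoto and Yor \cite{MY}. We apply it with a complex parameter
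to a frozen, rough weight $f$, and combine it with a WKB approximation.
Appendix D uses the classical harmonic measure method for analytic
continuation.

\section{Conclusion}

For one stationary snapshot of the Langevin model (\ref{model}) with
$0<c_M<1$, we have proved that

\noindent
(i) the Fisher information about a common input is of order $(\ln N)^3$,

\noindent
(ii) the optimal decoding error at fixed confidence is of order
$(\ln N)^{-3/2}$, and

\noindent
(iii) heterogeneity of the logarithmic slopes of the tuning curves adds a term
whose coefficient tends to $2\lambda/[\alpha^2(1-c_M)]$.

\noindent
We have not determined whether $g^{(N)}/(\ln N)^3$ converges, and our constants
give no numerical prediction for a particular $N$. The model with both
additive and multiplicative noise is not covered.

\app{A}{Entropy balance}

Auxiliary symbols are local to the appendix or proof in which they are
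defined. In appendices A and B we set $h=1$ and omit the index of a single unit.

\head{A mixture representation}

Fix $0<\tau\le1$ and write $\omega(t)=\zeta\min(t/\tau,1)+\omega^\perp(t)$.
The variable $\zeta=\omega(\tau)$ is Gaussian with variance $2\tau$ and is
independent of $\omega^\perp$. Given $(W,\omega^\perp)$, Eq.~(\ref{rep}) reads
$Y=k(\zeta)$, where $k$ is an increasing bijection of $\mathbb R$.

The derivatives $k'$ and $k''$ are the mean and variance of $\min(t/\tau,1)$
under the probability measure proportional to $fe^\omega dt$. Hence
\[
0\le k''\le k'\le1,\qquad k'\ge\tfrac14e^{-O},
\]
where $O$ is the oscillation of $\ln f+\omega$ on $[0,1]$. The density of $Y$
given $(W,\omega^\perp)$ is
\begin{equation}
q(y)=(4\pi\tau)^{-1/2}e^{-\zeta(y)^2/4\tau}\,\zeta'(y),\qquad \zeta(y)=k^{-1}(y).
\label{q}
\end{equation}
Its score $u=(q'/q)(Y)=-\zeta/(2\tau k')-k''/k'^2$ satisfies
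\begin{equation}
|u|\le4e^{O}\big(1+|\zeta|/2\tau\big),\qquad Eu^4\le C\tau^{-2}.
\label{u}
\end{equation}
It follows that $p=E[q\mid W]$ is absolutely continuous, that
$\psi(Y)=E[u\mid W,Y]$, and that $E\psi(Y)^4<\infty$. Differentiating the joint
density $E\prod_ip(y_i)$ gives Eq.~(\ref{score}).

\head{Proof of Proposition \ref{P1}}

Let $dV=v\,dt+dB$ in $\mathbb R^d$, where $B$ is a Brownian motion with
covariance matrix $\mathsf Q$. Suppose that all moments of $V_t$ and $v_t$ are
bounded on $[0,1]$. Let $G$ be an independent standard Gaussian vector, and let
$\phi_\epsilon$ be the density of $\epsilon G$. The density $\rho_t$ of
$V_t+\epsilon G$ satisfies
\[
\partial_t\rho_t=\operatorname{div}\big(\tfrac12\mathsf Q\nabla\rho_t
-E[v_t\phi_\epsilon(\cdot-V_t)]\big).
\]
All terms here decay faster than any power of $|y|$, while
$|\ln\rho_t(y)|\le C_\epsilon(1+|y|^2)$. We may therefore integrate by parts.
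The Shannon entropy of $\rho_t$ changes over $[0,1]$ by
\begin{equation}
\int_0^1E\big[\tfrac12\,s_t\cdot\mathsf Qs_t-v_t\cdot s_t\big]\,dt,\qquad
s_t=\nabla\ln\rho_t(V_t+\epsilon G).
\label{deB}
\end{equation}

First take $V=(Y_1,\dots,Y_N)$ in the stationary state of Eq.~(\ref{Y}), so that
$\mathsf Q_{ij}=a^2+2\delta_{ij}$. Expression (\ref{deB}) vanishes. Moreover,
$s_t=E[\Psi(V_t)\mid V_t+\epsilon G]$ tends to $\Psi(V_t)$ in mean square as
$\epsilon\to0$, as one sees by approximating $\Psi$ with bounded continuous
functions. Thus
\[
\tfrac12E[\Psi\cdot\mathsf Q\Psi]=E[v\cdot\Psi]=-E\operatorname{div}v
=NEe^{-Y_1}=N\nu .
\]
This is the first identity in Eq.~(\ref{balance}).

Next condition on the whole path of $W$, and take $V_t=Y_1(t)-aW(t)$, so that
$\mathsf Q=2$. Entropy is invariant under translations. Hence the entropy of
$\rho_t$ is a stationary random process. It is integrable, because it lies
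between the entropy of $\epsilon G$ and that of a Gaussian with the same
variance as $\rho_t$. So expression (\ref{deB}) has mean zero over $W$. Letting
$\epsilon\to0$ gives $E\psi^2=E[v\psi]=\nu$.

Finally $\mathcal R_N=E\psi(Y_1)^2-E\Psi_1^2$, which gives
Eq.~(\ref{identity}). \qed

\app{B}{Estimation of the conditional score}

We write $\|\cdot\|$ for the $L^4$ norm with respect to the arcsine
distribution on $[-1,1]$, and $\|\cdot\|_2$ for the norm of $L^2(-1/2,1/2)$.

\begin{lemma}\label{Bern}
Let $n\ge1$ be an integer and let $|V'|\le n$ on $[-1,1]$. For every real
polynomial $Q$ of degree at most $5n$,
\[
\|Q^{(j)}e^{-V}\|_2\le Cn^j\|Qe^{-V}\|,\qquad j=0,1,2 .
\]
\end{lemma}

\begin{proof}
We use the boundedness on $L^p$, $1<p<\infty$, of harmonic conjugation and of
the radial and Hardy--Littlewood maximal operators \cite{Duren}.

Let $\mathcal V$ be analytic in the unit disc, with real part the Poisson
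integral of $V(\cos\phi)$. The function $iz\mathcal V'(z)$ vanishes at $0$, and
its real part is bounded by $n$. Hence
\[
\rho(\phi)=n+\sup_{r<1}|\mathcal V'(re^{i\phi})|
\]
has $L^8$ norm at most $Cn$. Let $G(\phi)$ be the radial maximal function of
the bounded analytic function $z^{5n}Q((z+z^{-1})/2)e^{-\mathcal V(z)}$. Its
$L^4$ norm is at most $C\|Qe^{-V}\|$.

Put $t(\phi)=Q(\cos\phi)$. Since $\re\mathcal V$ is $n$-Lipschitz in the angle,
\[
|t(\phi\pm i\eta)|\le G(\phi)\exp\big[V(\cos\phi_0)+5n\eta+n|\phi-\phi_0|
+\eta\rho(\phi_0)\big]
\]
for real $\phi,\phi_0$ and $\eta>0$. Apply the area form of Cauchy's estimate
on the disc of radius $1/\rho(\phi_0)$ about $\phi_0$. It gives
\[
|t^{(j)}(\phi_0)|\,e^{-V(\cos\phi_0)}\le C\rho(\phi_0)^j\,G^*(\phi_0),
\]
where $G^*$ is the Hardy--Littlewood maximal function of $G$. H\"older's
inequality and the change of variable on $|\cos\phi|\le1/2$ finish the proof.
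\end{proof}

Let $\mathcal P_n$ be the class of functions $P$ that are analytic and bounded
by $e^n$ in $|z|<9$, and that satisfy $P\ge0$ and $|P'|\le nP$ on $[-2,2]$.

\begin{lemma}\label{est}
Let $Z_1,\dots,Z_m$, with $m\le e^n$, be independent with a common law whose
restriction to $[-2,2]$ has a density $P\in\mathcal P_n$. There is an estimator
$\hat\psi$, depending only on the points in $[-2,2]$, such that
$|\hat\psi|\le n$ and
\[
E\int_{-1/2}^{1/2}P\,(P'/P-\hat\psi)^2dz\le Cn^3/m .
\]
\end{lemma}

\begin{proof}
Put $\delta=n/m$ and $\kappa=10n$, and let
$TP(z)=\int_0^1\kappa e^{-\kappa t}P(z+t)\,dt$. On $[-1,1]$ we have $TP\le2P$ and
\begin{equation}
TP(z)-\kappa^{-1}(TP)'(z)=P(z)-e^{-\kappa}P(z+1).
\label{inv}
\end{equation}
The statistic
$\hat T(z)=m^{-1}\sum_i\kappa e^{-\kappa(Z_i-z)}1_{\{0\le Z_i-z\le1\}}$
has mean $TP(z)$. Its fourth central moment is at most $C\delta^2(TP+\delta)^2$.
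Therefore
\[
E\big\|(\hat T+\delta)^{1/2}-(TP+\delta)^{1/2}\big\|^4\le C\delta^2 .
\]
Choose $\hat P$, from a countable subset of $\mathcal P_n$ that is dense in the
uniform norm on $[-2,2]$, to minimize
$\|(\hat T+\delta)^{1/2}-(T\hat P+\delta)^{1/2}\|$ within $\sqrt\delta$. Set
$w=P+\hat P+\delta$ and $U=T(P-\hat P)$. The triangle inequality gives
$E\|U/\sqrt w\|^2\le C\delta$.

The function $U$ is bounded by $2e^n$ in $|z|<8$. It therefore differs from its
Taylor polynomial of degree $5n$ by at most $Ce^n4^{-5n}\le C\delta$ in
$C^2[-1,1]$. Since $|w'|\le nw$ and $w\ge\delta$, Lemma \ref{Bern} yields
$E\|U^{(j)}/\sqrt w\|_2^2\le Cn^{2j}\delta$ for $j\le2$. By Eq.~(\ref{inv}) and
its derivative,
\[
E\int_{-1/2}^{1/2}\frac{n^2(P-\hat P)^2+(P'-\hat P')^2}{w}\,dz\le Cn^2\delta .
\]

Take $\hat\psi=\hat P'/(\hat P+\delta)$, and write $\psi_P=P'/P$ (zero if
$P\equiv0$). Then
\begin{align*}
P(\psi_P-\hat\psi)&=P'-\hat P'+\hat\psi\,(\hat P-P+\delta),\\
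(\hat P+\delta)(\psi_P-\hat\psi)&=P'-\hat P'+\psi_P\,(\hat P-P+\delta).
\end{align*}
Add these identities, square, and divide by $w$. This gives
$E\int w(\psi_P-\hat\psi)^2\le Cn^2\delta$, and $P\le w$.
\end{proof}

\head{Proof of Proposition \ref{P2}}

It suffices to construct $\hat\psi$ from $Y_2,\dots,Y_N$ with
$E\int p(\psi-\hat\psi)^2\le CL^3/N$. Since $e^{-Y}$ is gamma distributed, we
may choose $C_0$ so that
\[
P\big(Y\notin[-\ln(C_0L),\,C_0L]\big)\le N^{-2}.
\]
Outside this interval put $\hat\psi=0$. As $E\psi^4<\infty$, the cost is
$O(1/N)$.

Consider a point $y_0=D-\ln(C_0L)$ with $0\le D\le2C_0L$, and put
\[
R=(1+D)^{2/5},\qquad \tau=\frac{R^2}{C_1L},\qquad J=[y_0,\,y_0+R/2).
\]
Here $C_1$ is a large constant, and $\tau\le1$ for large $N$. We use the
representation of appendix A with this $\tau$. Define an event, depending only
on $(W,\omega^\perp)$, by
\[
\mathcal G=\Big\{\sup_{t\le\tau}(aW+\omega^\perp)\le R,\quad|k(0)-y_0|\le3R\Big\}.
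\]
Because $|Y-k(0)|\le|\zeta|$, Gaussian tail bounds give, for large $C_1$,
\begin{equation}
P(\mathcal G^c,\ |Y-y_0|\le2R)\le Ce^{-cR^2/\tau}\le N^{-4}.
\label{bad}
\end{equation}

On $\mathcal G$, splitting the integral (\ref{rep}) at $\tau$ gives
$e^{k(\zeta)}=e^\zeta X_\tau+I(\zeta)$. Here $X_\tau$ does not depend on
$\zeta$, and $I$ is entire with $|I(\zeta)|\le\tau e^{R+|\zeta|}$. We take $C_1$
so large that, for all $D\ge0$,
\[
\tau e^{44R-y_0}=C_0C_1^{-1}R^2e^{44R-D}\le1/20 .
\]
Then $X_\tau\ge e^{y_0-3R}/2$, and $|I(\zeta)e^{-\zeta}/X_\tau|\le1/10$ for
complex $|\zeta|\le20R$. On this disc $k$ is thus analytic, with
$|k(\zeta)-k(0)-\zeta|\le1/4$.

By Rouch\'e's theorem, $\zeta(y)$ is analytic for $|y-y_0|\le10R$ and satisfies
$|\zeta(y)-y+k(0)|\le1/4$. Cauchy's estimate gives $|\zeta'-1|\le1/4$ and
$|\zeta''|\le1/2$ for $|y-y_0|\le9R$. Put $n=\lceil100C_1L\rceil$. Equation
(\ref{q}) shows that $R|q|\le e^n$ on this last disc, and that $R|q'|\le nq$ at
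its real points.

Let $p_1=E[q1_{\mathcal G}\mid W]$ and $p_2=p-p_1$. The two bounds on $q$ survive
averaging, so $P(z)=Rp_1(y_0+Rz)$ belongs to $\mathcal P_n$. Define $\hat\psi$ on
$J$ by applying the estimator of Lemma \ref{est} to the points $(Y_i-y_0)/R$,
$i\ge2$, and dividing by $R$.

If the points for which $\mathcal G$ fails were moved outside $[-2,2]$, Lemma
\ref{est} would apply conditionally on $W$. By Eq.~(\ref{bad}), this move alters
the estimator with probability at most $N^{-3}$. Hence
\[
E\int_J\frac{(p_1'-\hat\psi p_1)^2}{p_1}\le\frac{CL^3}{NR^2}+\frac{CL^2}{N^3}.
\]
The Cauchy--Schwarz inequality, with Eqs.~(\ref{u}) and (\ref{bad}), gives
\[
E\int_J\frac{(p_2'-\hat\psi p_2)^2}{p_2}\le2E[u^2+n^2;\ \mathcal G^c,\ Y\in J]
\le\frac{CL^2}{N^2}.
\]
By convexity, the sum of these two integrands is at least $p(\psi-\hat\psi)^2$.

Finally, cover $[-\ln(C_0L),C_0L]$ by the $O(L)$ consecutive blocks with $D_0=0$
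and $D_{j+1}=D_j+R_j/2$. The result follows from
\[
\sum_jR_j^{-2}\le C\int_0^\infty(1+D)^{-6/5}\,dD<\infty .
\]
\qed

\app{C}{The conditional distribution in the complex plane}

For $\Gamma\ge1$, let $\mathcal F_\Gamma$ be the class of positive functions $f$
on $[0,\infty)$ such that $|\ln f(0)|\le\Gamma$, $f(t)\le\Gamma e^{-\nu t/2}$, and
\[
|\ln f(t+r)-\ln f(t)|\le\Gamma(1+t)^{1/5}r^{0.49}\qquad(t\ge0,\ 0\le r\le1).
\]
In this appendix $f\in\mathcal F_\Gamma$ is deterministic, and constants may
depend on $\Gamma$. Put
\[
A_t=\int_0^tfe^\omega dr,\qquad F(x)=P\Big(A_\infty\le\frac{x}{1+x}\Big)\quad(x>0).
\]

Let $\bar f(t)=f(\min(t,1))$. We measure the roughness of $f$ at scale $s$ by
\begin{align}
\eta_t(s)&=s^{1/2}\int_0^\infty\frac{|\bar f(t+r)-\bar f(t)|}{(s+r)^2}\,dr,\nonumber\\
\Theta(s)&=1+\eta_0(s)+\int_0^1\frac{s^2\,\eta_t(s+t)^2}{(s+t)^3}\,dt .
\label{Theta}
\end{align}
Multiplying or dividing $s$ by $b\ge1$ changes these quantities by at most a
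fixed power of $b$. For $s\le1$ we have $\eta_t(s)\le Cs^{-0.01}$ and
$\Theta(s)\le Cs^{-0.02}$.

For $x\in\mathbb C\setminus(-\infty,0]$, let $K=K(x)=1/\cos(\frac12\arg x)$. Then
\begin{equation}
|x+A|\ge(|x|+A)/K\qquad(A\ge0).
\label{sector}
\end{equation}
The symbol $K_*$ stands for a quantity of the form $CK^C$, and may change from
line to line.

\begin{lemma}\label{WKB}
There is $t_0=t_0(\Gamma)>0$ such that $F=e^\Sigma Z$ on $(0,t_0)$, where
$\Sigma$ and $Z$ are analytic in the cut disc $\{|x|<t_0\}\setminus(-\infty,0]$.
There they satisfy
\[
|\Sigma(x)|\le K_*/|x|,\qquad |x^2\Sigma'(x)-f(0)|\le K_*\Theta(|x|)\,|x|^{1/2},
\]
\[
\ln|Z(x)|\le K_*\Theta(|x|).
\]
Moreover, $Z(x)\ge c$ for $0<x<t_0$.
\end{lemma}

We take $t_0\le1/2$, and fix it at the end of the proof.

\head{Change of measure}

Define
\[
x_t=(x+A_t)e^{-\omega(t)},\qquad \rho_t=\frac{f(t)}{x_t}=\frac{A_t'}{x+A_t},
\]
\[
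M_t=\exp\Big(\int_0^t\rho\,d\omega-\int_0^t\rho^2dr\Big).
\]
Since $\omega$ has variance $2t$, $M$ is a stochastic exponential, and
$dx_t=(f+x_t)\,dt-x_t\,d\omega$.

For $x>0$, Girsanov's transformation by $M$ makes
$\hat\omega=\omega-2\ln(1+A/x)$ a Brownian motion. The functional
$\hat A=\int fe^{\hat\omega}$ satisfies $1/\hat A=1/A+1/x$, and
$\rho=\hat A'/(x-\hat A)$. Stop when $A$ reaches $1$ or $\int\rho^2$ reaches $n$,
and let $n\to\infty$. Up to the first of these times, $\int\rho^2$ is finite
almost surely, whether $\omega$ or $\hat\omega$ is the Brownian motion. We obtain
\begin{equation}
F(x)=E[M_\infty;\ A_\infty\le1].
\label{Girs}
\end{equation}

We use this formula to define $F$ for complex $x$. The variable $M_\infty$ has a
version analytic in $x$. To see this, expand $1/(x+A_t)$ locally in a power
series, and apply the It\^o isometry after stopping $\int A'^2$. We show below
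that $E[|M_\infty|;A_\infty\le1]$ is locally bounded. Morera's theorem and the
mean value inequality then show that $F$ is analytic.

\head{The approximate phase}

Let $\Phi(t)=\int_0^t\bar f$. For $t\le1$ define
\begin{align*}
S(t,x)&=-\int_t^\infty\frac{\bar f(r)^2\,dr}{(x+\Phi(r)-\Phi(t))^2}
=-\frac{f(t)}{x}+R(t,x),\\
R(t,x)&=-\int_t^\infty\frac{(\bar f(r)-f(t))\bar f(r)\,dr}{(x+\Phi(r)-\Phi(t))^2}.
\end{align*}
Then $\partial_tS+f\partial_xS=f^2/x^2$. By Eq.~(\ref{sector}),
\begin{equation}
|\partial_x^jR|\le K_*|x|^{-j-1/2}\eta_t(|x|),\qquad0\le j\le3 .
\label{R}
\end{equation}
Put $m=-x\partial_xR$ and $V=(x\partial_x)^2S+m^2$. For bounded $|x|$ and $j=0,1$,
\begin{equation}
|\partial_x^jm|\le K_*|x|^{-0.51-j},\qquad|\partial_x^jV|\le K_*|x|^{-1.02-j}.
\label{mV}
\end{equation}
It\^o's formula gives, with $m$ and $V$ evaluated at $(t,x_t)$,
\begin{equation}
d\big[\ln M_t+S(t,x_t)\big]=m\,d\omega+(V-m^2)\,dt .
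\label{Ito}
\end{equation}

We set
\[
\Sigma(x)=S(0,x)+\int_0^{t_0}V(t,x+\Phi(t))\,dt,\qquad Z=Fe^{-\Sigma}.
\]
Both assertions about $\Sigma$ follow from Eqs.~(\ref{sector}), (\ref{R}) and
(\ref{mV}). In particular, the integral contributes at most $K_*|x|^{0.98}$ to
$x^2\Sigma'$.

Let $s_t=|x|+t$, and introduce the stopping time
\[
\sigma=t_0\wedge\inf\{t:|\omega(t)|\ge s_t^{1/10}\}.
\]
For $t\le\sigma$, join $x+\Phi(t)$ horizontally to $x+A_t$, and then radially to
$x_t$. This path has length at most $Cs_t^{1.1}$. On it the argument is at most
$|\arg x|$ in absolute value, and the modulus lies between $cs_t/K$ and $Cs_t$.
By Eq.~(\ref{mV}), both $V$ and $(\im m)^2$ vary along it by at most
$K_*s_t^{-0.92}$. The time integral of this bound is at most $K_*$. Also
$\int_\sigma^{t_0}|V(t,x+\Phi(t))|\,dt\le K_*s_\sigma^{-0.02}$.

The real part of Eq.~(\ref{Ito}) therefore yields
\begin{equation}
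|M_\sigma e^{S(\sigma,x_\sigma)}|\le\mathcal E\,
\exp\big[\re\Sigma(x)+J(x)+K_*s_\sigma^{-0.02}\big],
\label{tube}
\end{equation}
where
\[
\mathcal E=\exp\Big(\int_0^\sigma\re m\,d\omega-\int_0^\sigma(\re m)^2dt\Big),
\qquad J(x)=\int_0^{t_0}\big(\im m(t,x+\Phi(t))\big)^2dt .
\]
The value $m(t,|x|+\Phi(t))$ is real. Integrating $\partial_xm$ along the arc from
$|x|$ to $x$ and using Eq.~(\ref{R}), we get
$|\im m(t,x+\Phi(t))|\le K_*|x|s_t^{-3/2}\eta_t(s_t)$. Hence
\begin{equation}
J(x)\le K_*\Theta(|x|).
\label{J}
\end{equation}

\head{The contribution after the stopping time}

Let $E_\sigma$ denote expectation given the path up to $\sigma$, and write
$s=s_\sigma$. We claim that
\begin{equation}
E_\sigma\big[|M_\infty/M_\sigma|;\ A_\infty\le1\big]\le
|e^{S(\sigma,x_\sigma)}|\exp(K_*s^{-3/4}).
\label{after}
\end{equation}

Put $\delta=s^{1/3}/16$ and $\epsilon=\delta/(4K^2)$. On each interval $[j,j+1]$,
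interpolate $\ln f$ linearly with
$\lceil(2\Gamma(j+2)^{1/5}/\epsilon)^{1/0.49}\rceil$ equal steps. This gives a
function $f_\epsilon$ with $|f_\epsilon/f-1|\le\epsilon$, for which
$b=1+f_\epsilon'/f_\epsilon$ satisfies
\[
|b|\le C\epsilon^{-1.05}(1+t)^{1/2}\le K_*s^{-0.35}(1+t)^{1/2}.
\]
The process $\xi=f_\epsilon/x_t$ tends to zero almost surely, and
$d\xi=\xi\,d\omega+(b-\rho)\xi\,dt$. Let $\rho^0,\xi^0$ be the positive processes
obtained by replacing $x$ with $|x|$, so that $|\rho|\le K\rho^0$. With all
integrals taken over $[\sigma,\infty)$,
\begin{align*}
\ln(M_\infty/M_\sigma)&=-\xi_\sigma+\int(\rho-\xi)\,d\omega
-\int\rho(\rho-\xi)\,dt-\int b\xi\,dt,\\
0&=\xi^0_\sigma+\int\xi^0d\omega-\int\rho^0\xi^0dt+\int b\xi^0dt .
\end{align*}

Add $\delta$ times the second identity to the real part of the first. The
martingale integrand $\kappa=\re(\rho-\xi)+\delta\xi^0$ satisfies
$|\kappa|\le2\delta\rho^0$. Furthermore,
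\[
|\rho(\rho-\xi)|-\delta\rho^0\xi^0\le-\tfrac12\delta(\rho^0)^2\le-2\kappa^2 .
\]
Since $\rho^0_\sigma\le C/s$ and $|R(\sigma,x_\sigma)|\le K_*s^{-0.51}$, we find
\begin{multline}
\ln|M_\infty/M_\sigma|\le\re S(\sigma,x_\sigma)+K_*s^{-2/3}
+\Big(\int\kappa\,d\omega-2\int\kappa^2dt\Big)\\
+K_*s^{-0.35}\int(1+t)^{1/2}\rho^0dt .
\label{pathwise}
\end{multline}
The exponential of twice the term in parentheses has conditional mean at most
one.

To bound the last integral, let
$U=\sup_{t\ge\sigma}[\omega(t)-\omega(\sigma)-\nu(t-\sigma)/4]$. This variable is
exponentially distributed and independent of the past, and
$A_t'\le Ce^{U-\nu t/4}$. Since $\rho^0\le CA'/s$, the part of the integral beyond
$T=C(1+U+\ln(1/s))$ is at most $C$. On $\{A_\infty\le1\}$ we also have
$\int\rho^0dt\le\ln(C/s)$. On that event, therefore,
\[
\int(1+t)^{1/2}\rho^0dt\le C(1+U)^{1/2}\ln^{3/2}(2/s).
\]
Now use $E\exp(z\sqrt{1+U})\le Ce^{Cz^2}$ and apply the Cauchy--Schwarz inequality
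to Eq.~(\ref{pathwise}). Because $s^{-0.7}\ln^3(2/s)\le Cs^{-3/4}$, this proves
Eq.~(\ref{after}).

\head{Completion of the proof}

The integrand in $\mathcal E$ is bounded, so $dQ=\mathcal E\,dP$ is a probability
measure. Under $Q$, the drift accumulated by $\omega$ up to $t\le\sigma$ is at most
$K_*s_t^{0.49}$. For $s\le1/K_*$, the reflection principle thus gives
\begin{equation}
Q(\sigma<t_0,\ s/2<s_\sigma\le s)\le4\exp(-cs^{-4/5}).
\label{exit}
\end{equation}
The constants here do not depend on $t_0$. Since $4/5>3/4$, summation over dyadic
$s$ gives $E^Q\exp(K_*s_\sigma^{-3/4})\le e^{K_*}$. Combining
Eqs.~(\ref{tube})--(\ref{after}), we obtain
\[
E[|M_\infty|;A_\infty\le1]\le\exp\big[\re\Sigma(x)+K_*\Theta(|x|)\big].
\]
This proves analyticity and the upper bound on $Z$.

Now let $x>0$, so that $K=1$. Fix $t_0$ so small that $A_\sigma\le1/2$ and, by
Eq.~(\ref{exit}), $Q(\sigma=t_0)\ge1/2$. On $\{\sigma=t_0\}$, Eq.~(\ref{Ito}), the
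bound on the variation of $V$, and $S\le0$ give
$M_\sigma\ge c\,e^{\Sigma(x)}\mathcal E$.

On the same event, the argument for Eq.~(\ref{Girs}) applies to the shifted path.
It shows that $E_\sigma[M_\infty/M_\sigma;A_\infty\le1]$ is the conditional
probability that
\[
\Big(\int_{t_0}^\infty fe^{\omega-\omega(t_0)}dt\Big)^{-1}
\ge\frac1{x_{t_0}}+\frac{e^{\omega(t_0)}}{1-A_{t_0}} .
\]
The right side is at most $C$. By Dufresne's identity and the decay of $f$, the
left side dominates a fixed gamma variable. The probability is therefore at least
$c$, and $F(x)\ge c\,e^{\Sigma(x)}$. \qed

\app{D}{Recovery of the input}

We keep the notation of appendix C. Let $\mathcal F_{\Gamma,r}$ be the set of
$f\in\mathcal F_\Gamma$ for which
\begin{equation}
\sum_{j\ge0}2^{-j/2}\,\Theta(4^jr)\le\Gamma .
\label{class}
\end{equation}

\begin{lemma}\label{stab}
For each $\Gamma$ there are $C_2,C_3$ such that the following holds for all large
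$\ell$, with $r=C_2\ell^{-3}$. If $f,\tilde f\in\mathcal F_{\Gamma,r}$ and
$\sup_{x>0}|F-\tilde F|\le e^{-\ell}$, then $|f(0)-\tilde f(0)|\le C_3r^{1/2}$.
\end{lemma}

\begin{proof}
Suppose that $\Delta=|f(0)-\tilde f(0)|>C_3r^{1/2}$, where $C_3\ge1$. No constant
below depends on $C_2$. Put $\Theta_+=\Theta+\tilde\Theta$, and consider the
normalized Wronskian
\begin{align*}
D(x)&=x^2(F'\tilde F-F\tilde F')\,e^{-\Sigma-\tilde\Sigma}\\
&=x^2(\Sigma'-\tilde\Sigma')Z\tilde Z+x^2(Z'\tilde Z-Z\tilde Z').
\end{align*}
We need three bounds on $D$.

First, apply Lemma \ref{WKB} and Cauchy's estimate on the disc of radius
$|x|/(2K)$ about $x$. For $|x|\le t_0/2$ this gives
$|xZ'|\le e^{K_*\Theta(|x|)}$, and hence
\begin{equation}
|D(x)|\le(\Delta+|x|^{1/2})\exp[K_*\Theta_+(|x|)].
\label{D1}
\end{equation}

Second, for real $x\in[4r,9r]$, Eq.~(\ref{class}) gives $\Theta_+(x)\le C$. Since
$Z,\tilde Z\ge c$ there, we have $|D(x)|\ge c(\Delta-Cr^{1/2})-Cr$. If $C_3$ is
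large, then
\begin{equation}
|D(x)|\ge c\Delta\qquad(4r\le x\le9r).
\label{D2}
\end{equation}

Third, for small $x>0$, the quantities $|F'|$, $|F''|$ and $|e^{-\Sigma}|$ are at
most $e^{C/x}$, and likewise for $\tilde f$. A difference quotient with step
$e^{-\ell/2}$ gives $|F'-\tilde F'|\le e^{-\ell/2+C/x}$. For a large constant $C_4$
we therefore have
\begin{equation}
|D(x)|\le e^{-\ell/4}\qquad(C_4/\ell\le x\le25C_4/\ell).
\label{D3}
\end{equation}

We combine these bounds in the half-plane $\re z\ge0$, by substituting
\[
x(z)=r\chi(z)^2,\qquad\chi(z)=z+(1+z)^{1-\epsilon}.
\]
Here $|1+z|/2\le|\chi|\le2|1+z|$ and $\re\chi\ge c_\epsilon|1+z|^{1-\epsilon}$. Thus
$x(z)$ avoids the cut, and $K=|\chi|/\re\chi\le C_\epsilon|1+z|^\epsilon$. Fix
$\epsilon>0$ so small that the factor $K_*$ in Eq.~(\ref{D1}) is at most
$C|1+z|^{1/2}$. Let
\[
\Lambda=\ell\,(C_4/C_2)^{1/2},\qquad
\Omega=\{\re z>0,\ |z|<3\Lambda\}\setminus[\Lambda,2\Lambda].
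\]
For large $\ell$, the function $v(z)=\ln(|D(x(z))|/\Delta)$ is subharmonic near
$\bar\Omega$. Equations (\ref{D1})--(\ref{D3}) give
\[
v(z)\le C|1+z|^{1/2}\Theta_+(r|1+z|^2),\qquad v(1)\ge-C,
\]
and $v\le-\ell/5$ on the slit $[\Lambda,2\Lambda]$.

Consider harmonic measure in $\Omega$ seen from $z=1$. Planar Brownian motion
reaches radius $2^j$ before the imaginary axis with probability at most $C2^{-j}$.
It reaches the arc $\{|z|=\Lambda/2,\ |\arg z|\le\pi/4\}$ before that axis with
probability at least $c/\Lambda$. From this arc it exits $\Omega$ through the slit
with probability at least $c$, by scale invariance. Therefore
\[
-C\le v(1)\le C\sum_{j\ge0}2^{-j/2}\Theta_+(4^jr)-\frac{c\ell}{\Lambda}
\le C-c\,(C_2/C_4)^{1/2}.
\]
This is impossible when $C_2$ is large.
\end{proof}

\head{Proof of Theorem \ref{T2}(a)}

Let $f$ be the random function in Eq.~(\ref{rep}), with $\theta\in I$. By the
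H\"older continuity and sublinear growth of Brownian motion,
$P(f\in\mathcal F_\Gamma)\to1$ as $\Gamma\to\infty$, uniformly on $I$.

We also have $E|\bar f(t+r)-\bar f(t)|^2\le Cr$. Minkowski's inequality gives
$E\eta_t(s)^2\le C$, and so $E\Theta(s)\le C$ for all $s>0$. This constant does not
depend on $\Gamma$. By Markov's inequality we can fix $\Gamma$ such that
\[
P_\theta(f\in\mathcal F_{\Gamma,r})\ge1-\delta/2
\qquad\text{for every }r>0\text{ and }\theta\in I .
\]

Define $\ell$ by $e^{-\ell}=3N^{-1/3}$, and let $r=C_2\ell^{-3}$. Write $G_f$ for
the distribution function of $\int_0^\infty fe^\omega dt$. It is continuous, by the
representation in appendix A. Hence $\mathcal F_{\Gamma,r}$ contains a sequence
whose distribution functions are dense, in the uniform norm, among those of
$\mathcal F_{\Gamma,r}$.

Let $\hat f$ be the first member of this sequence for which $G_{\hat f}$ lies
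within $2N^{-1/3}$ of the empirical distribution function of $x_1,\dots,x_N$. Set
\[
\hat\theta_N=\ln\big[\alpha^2(1-c_M)\hat f(0)/2\big],
\]
and set $\hat\theta_N=0$ if there is no such member.

Given $W$, the $x_i$ are independent with distribution function $G_f$. By the
Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the empirical distribution
function is within $N^{-1/3}$ of $G_f$, except with probability at most
$2\exp(-2N^{1/3})$. When this holds and $f\in\mathcal F_{\Gamma,r}$, the member
$\hat f$ exists and $\sup|G_f-G_{\hat f}|\le e^{-\ell}$. Lemma \ref{stab} then gives
$|\hat f(0)-h|\le CL^{-3/2}$. Both numbers lie in $[e^{-\Gamma},e^\Gamma]$, so
$|\hat\theta_N-\theta|\le CL^{-3/2}$. \qed

\end{document}
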